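# Exactness and a Converse of the Fermat Rule for Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouza, Quintana, Tammer and Tuan derived Fermat rules for the lower and upper less relations from upper estimates of the subdifferentials of two scalarizing functionals. We ask how much is lost in these estimates. Suppose that the objective is locally Lipschitzian and semialgebraic, or more generally definable, and that the estimates are written for its epigraphical and hypographical multifunctions. We prove that the domain splits into finitely many manifolds along which both estimates give the directional derivative exactly. No convexity, compactness or semicompactness is assumed. It follows that, after a generic linear perturbation, almost every stationary point is a local strictly minimal solution. We also prove exactness in the convex case of the upper less relation, and give an almost everywhere exact formula for arbitrary Lipschitzian objectives.

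**Key Words:** set optimization, Fermat rule, coderivative, projection formula, o-minimal structure

**Mathematics subject classifications (MSC 2020):** 49J53, 90C26, 90C29, 90C46, 03C64

## 1 Introduction

In the set approach to set optimization, the values of a mapping $F$ are compared by a preorder induced by a cone $K$. For the lower ($r=l$) and upper ($r=u$) less relations, Bouza, Quintana, Tammer and Tuan [1] attach to each point $x$ a functional $f_{r,x}$, which is minimized at $x$ when $x$ is a weakly minimal solution. They prove an inclusion
$$\partial f_{r,x}(x)\subseteq\Delta_r(x),$$
where $\Delta_r(x)$ is built from coderivatives, normal cones to the images, and two nested convex hulls. Their Fermat rule on a feasible set $\Omega$ is $0\in\Delta_r(x)+N(x,\Omega)$.

The inclusion comes from several successive estimates, each of which can be strict. Equality is shown in [1] only in the convex case of the lower less relation. This suggests the question studied here: *how much larger than the subdifferential is $\Delta_r(x)$, and how many stationary points fail to be solutions?*

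The second part has more content than in scalar optimization, because stationary points can fill open sets in a stable way. In [1, Example 6.8], every point of an interval is a local solution and remains one under small linear perturbations.

Earlier work approaches the question from three sides.

- **Optimality conditions in set optimization.** Upper estimates for marginal functions in general Banach spaces are given in [2]. Mappings with finitely many smooth selections are treated in [3], and a subdifferential calculus for ideal solutions is developed in [4]. We know of no lower estimate matching those of [1] for general nonconvex images.

- **Tame variational analysis.** The projection formula of Bolte, Daniilidis, Lewis and Shiota [5] shows that the Clarke subdifferential of a definable function is exact along strata. It leads to chain rules along curves [6, 7]. Generic properties under linear perturbations are studied in [8], and generic continuity of tame multifunctions in [9]. Closest to this paper is the theorem of Pauwels [10] that the parametric optimality formula for a definable max-function obeys a chain rule. We borrow from it the idea of differentiating definable selections.

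- **Differentiability almost everywhere.** Lipschitzian maps into metric spaces have metric differentials almost everywhere [11, 12]. A Rademacher theorem for certain convex-valued mappings is proved in [13].

Applying [5] or [10] to $f_{r,x}$ does not answer the question. The functional changes with $x$, and its base point is typically a kink at which those theorems give no directional information. In the example just mentioned, $f_{r,x}(x')=|x'-x|$ near $x$.

As allowed by [1, Remarks 4.9 and 5.4], we write the estimates for $F+K$ and $F-K$. The results are the following.

- For definable $F$, the domain is a finite union of manifolds $M$ such that
$$f'_{r,x}(x;d)=\max_{x^*\in\Delta_r(x)}\langle x^*,d\rangle\qquad(x\in M,\ d\in T_xM).$$
In particular, $\partial f_{r,x}(x)=\Delta_r(x)$ outside a set of lower dimension (Theorem 4.3). Unlike in [5, 10], the derivative along $M$ is sublinear rather than linear, and $\Delta_r$ need not have a closed graph.

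- After a generic linear perturbation, stationarity, local weak minimality and local strict minimality coincide outside a set of lower dimension (Theorem 6.2). The perturbation is needed even for polynomial data.

- The convex estimate for the upper less relation in [1] is an equality, so the corresponding Fermat rule is sufficient for convex problems with compact images (Corollary 5.2). For arbitrary Lipschitzian $F$, Fréchet coderivatives give an exact formula almost everywhere (Theorem 5.3).

Section 2 fixes the setting, and Section 3 studies the directional derivatives of the scalarizing functionals. Exactness is proved for definable mappings in Section 4 and without definability in Section 5. Section 6 contains the converse of the Fermat rule and the examples that limit it. Section 7 concludes.

## 2 Preliminaries

Unless stated otherwise, $X=\mathbb R^n$ and $Y=\mathbb R^m$, identified with their duals. The support function of a set $A$ is $\sigma_A$. We write $\hat\partial$, $\partial$ and $\partial^\circ$ for the Fréchet, limiting and Clarke subdifferentials, and $N$ for the limiting normal cone [14]. The relation $x^*\in D^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N((x,y),\operatorname{gph}F)$. The Fréchet coderivative $\hat D^*$ is defined in the same way with Fréchet normals. A subscript $y$ indicates the subdifferential of a function of $y$ alone.

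For a locally Lipschitzian function $\psi$, the set $\partial^\circ\psi=\operatorname{conv}\partial\psi$ is the convex hull of the limits of nearby gradients. Moreover, by [14, Corollary 10.11],
$$b\in\partial_y\psi(x,y)\ \Longrightarrow\ \exists\,a:\ (a,b)\in\partial\psi(x,y).\tag{2.1}$$
Taking convex hulls gives the same implication for $\partial^\circ$.

**Assumption 1.** The cone $K\subseteq Y$ is closed, convex and pointed, and $e\in\operatorname{int}K$. The set $U\subseteq X$ is open, and $F:U\rightrightarrows Y$ has nonempty values and is locally Lipschitzian for the Hausdorff distance. An index $r\in\{l,u\}$ is fixed. For all $x\in U$, we have $F(x)+K\ne Y$ if $r=l$, and $F(x)-K\neq Y$ if $r=u$.

For $A,A'\subseteq Y$, the relation $A\preceq^{(l)}A'$ means $A'\subseteq A+K$, and $A\preceq^{(u)}A'$ means $A\subseteq A'-K$. Replacing $K$ by $\operatorname{int}K$ defines $\prec^{(r)}$. Put
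$$\Psi_e(y):=\inf\{t\mid y\in te-K\},\qquad B:=\{k^*\in K^*\mid\langle k^*,e\rangle=1\},$$
where $K^*$ is the dual cone. Then $\Psi_e=\sigma_B$, and
$$\partial\Psi_e(-k)=\{k^*\in B\mid\langle k^*,k\rangle=0\}\qquad(k\in\operatorname{bd}K).\tag{2.2}$$

**Definition 2.1** ([1]). The scalarizing functionals at $x\in U$ are
$$f_{l,x}(x'):=\sup_{y\in F(x)}\inf_{y'\in F(x')}\Psi_e(y'-y),\qquad f_{u,x}(x'):=\sup_{y'\in F(x')}\inf_{y\in F(x)}\Psi_e(y'-y).$$

Directly from the definitions,
$$F(x')\preceq^{(r)}F(x)\Rightarrow f_{r,x}(x')\le0,\qquad f_{r,x}(x')<0\Rightarrow F(x')\prec^{(r)}F(x).\tag{2.3}$$
Both implications are equivalences when $F$ is compact valued.

**Definition 2.2.** Let $\mathcal E(x):=\operatorname{cl}(F(x)+K)$ and $\mathcal H(x):=\operatorname{cl}(F(x)-K)$. Their boundaries are, respectively, their sets of weakly minimal and weakly maximal elements. The *lower estimate* is
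$$\Delta_l(x):=\overline{\operatorname{conv}}\bigcup_{y\in\operatorname{bd}\mathcal E(x)}\big\{x^*\mid\exists\,y^*\in N(y,\mathcal E(x)):\ (x^*,y^*)\in G_{(x,y)}\big\},$$
where
$$G_{(x,y)}:=\overline{\operatorname{conv}}\bigcup_{\substack{z\in\mathcal E(x)\cap(y-\operatorname{bd}K)\\ z^*\in\partial\Psi_e(z-y)}}D^*\mathcal E(x,z)(z^*)\times\{-z^*\}.$$
The *upper estimate* is
$$\Delta_u(x):=-\overline{\operatorname{conv}}\bigcup_{y\in\operatorname{bd}\mathcal H(x)}D^*\mathcal H(x,y)\big[H_{(x,y)}\big],$$
where
$$H_{(x,y)}:=-\overline{\operatorname{conv}}\bigcup_{z\in\mathcal H(x)\cap(y+\operatorname{bd}K)}\partial\Psi_e(y-z)\cap N(z,\mathcal H(x)).$$
We also use the simpler sets
$$\Gamma_l(x):=\overline{\operatorname{conv}}\bigcup_yD^*\mathcal E(x,y)[B],\qquad\Gamma_u(x):=-\overline{\operatorname{conv}}\bigcup_yD^*\mathcal H(x,y)[-B].$$
Their analogues with $\hat D^*$ are denoted by $\hat\Gamma_r(x)$.

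The sets $\Delta_r(x)$ are those of [1, Theorems 4.8 and 5.3], written for $\mathcal E$ and $\mathcal H$. For compact-valued $F$, those theorems give $\partial f_{r,x}(x)\subseteq\Delta_r(x)$ at every point. Our proofs in the definable case do not use this inclusion.

From now on, *definable* refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. We use the following standard facts [15].

- Sets described by first-order formulas in definable data are definable. Definable multifunctions with nonempty values have definable selections.
- A definable set has a finite partition into $C^1$ cells, compatible with finitely many given definable sets, on which finitely many given definable maps are $C^1$. A cell of dimension $j$ is definably diffeomorphic to an open subset of $\mathbb R^j$.
- A definable subset of $\mathbb R^j$ either contains an open ball, or its closure has dimension less than $j$ and is Lebesgue null.
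- The monotonicity theorem and the curve selection lemma hold.

**Assumption 2.** Assumption 1 holds, and $K$, $U$ and $F$ are definable.

**Theorem 2.3** ([5, Corollary 9]). *Let $\psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be definable and lower semicontinuous. Then $\operatorname{dom}\psi$ has a finite partition into definable $C^1$ manifolds $S$ such that $\psi|_S$ is $C^1$ and, for $w\in S$, every element of $\partial^\circ\psi(w)$ agrees on $T_wS$ with the differential of $\psi|_S$.*

**Lemma 2.4.** *Let $\psi$ be definable and locally Lipschitzian on an open set $O$. Let $V\subseteq\mathbb R^j$ be open and $\gamma:V\to O$ definable. Then, for almost every $s\in V$,*
$$\nabla(\psi\circ\gamma)(s)=\nabla\gamma(s)^\top w^*\quad\text{for all }w^*\in\partial^\circ\psi(\gamma(s)).$$

*Proof.* Cover $O$ by countably many open balls whose closures lie in $O$. For each ball, apply Theorem 2.3 to $\psi$ extended by $+\infty$ outside its closure. Almost every point of the preimage of the ball has a neighborhood on which $\gamma$ is $C^1$ and takes values in a single manifold $S$. There the assertion is the classical chain rule. ∎

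## 3 Directional Derivatives of the Scalarizing Functionals

We first express the whole family $\{f_{r,x}\}_{x\in U}$ through one function. Put
$$\varphi_l(x,y):=\inf_{z\in F(x)}\Psi_e(z-y),\qquad\varphi_u(x,y):=-\inf_{z\in F(x)}\Psi_e(y-z).$$

**Lemma 3.1.** *Under Assumption 1, the following statements hold.*

*(i) The function $\varphi_r$ is finite, nonincreasing in $y$ with respect to $K$, and satisfies $\varphi_r(x,y+te)=\varphi_r(x,y)-t$. Each point of $U$ has a neighborhood $U'$ such that $\varphi_r$ is Lipschitzian on $U'\times Y$.*

*(ii) We have*
$$f_{r,x}(x')=\sup_{y\in Y}\,[\varphi_r(x',y)-\varphi_r(x,y)].\tag{3.1}$$
*In particular, $f_{r,x}(x)=0$, the map $(x,x')\mapsto f_{r,x}(x')$ is Lipschitzian on $U'\times U'$, and*
$$f_{r,x}(x'')\le f_{r,x}(x')+f_{r,x'}(x'').\tag{3.2}$$

*(iii) If $r=l$, then $\operatorname{bd}\mathcal E(x)=\{y\mid\varphi_l(x,y)=0\}$. At such points,*
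$$\partial\varphi_l(x,y)=N((x,y),\operatorname{gph}\mathcal E)\cap(X\times(-B)),\qquad\partial_y\varphi_l(x,y)=N(y,\mathcal E(x))\cap(-B).$$

*(iv) If $r=u$, then $\operatorname{bd}\mathcal H(x)=\{y\mid\varphi_u(x,y)=0\}$. At such points,*
$$\partial(-\varphi_u)(x,y)=N((x,y),\operatorname{gph}\mathcal H)\cap(X\times B),\qquad\partial_y(-\varphi_u)(x,y)=N(y,\mathcal H(x))\cap B.$$

*Statements (iii) and (iv) also hold for Fréchet subgradients and normals.*

*Proof.* We treat $r=l$. The other case follows by replacing $(K,e)$ with $(-K,-e)$, which turns $\varphi_l$ into $-\varphi_u$ and $f_{l,x'}(x)$ into $f_{u,x}(x')$.

(i) If $\varphi_l(x,y)=-\infty$, then $y-te\in F(x)+K$ for all $t$. This forces $F(x)+K=Y$, which is excluded. The other properties are inherited from $\Psi_e$ and $F$.

(ii) For $y\in F(x)$ we have $\varphi_l(x,y)\le0$, which gives "$\le$" in (3.1). For $y\in Y$ and $z\in F(x)$, sublinearity gives
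$$\varphi_l(x',y)\le\varphi_l(x',z)+\Psi_e(z-y)\le f_{l,x}(x')+\Psi_e(z-y).$$
Taking the infimum over $z$ gives "$\ge$".

(iii) We have $\mathcal E(x)=\{y\mid\varphi_l(x,y)\le0\}$. Write $y=w+te$ with $w\perp e$, so that $\varphi_l(x,y)=\varphi_l(x,w)-t$. In these coordinates, $\operatorname{gph}\mathcal E$ is the epigraph of $(x,w)\mapsto\varphi_l(x,w)$. This identifies the boundary. It also shows that the subgradients of $\varphi_l$ are exactly the normals $(a,b)$ with $\langle b,e\rangle=-1$. By monotonicity, they satisfy $-b\in K^*$. The same argument applies with $x$ fixed, and to the Fréchet objects. ∎

**Lemma 3.2.** *Under Assumption 1,*
$$\Delta_r(x)\subseteq\Gamma_r(x)=\overline{\operatorname{conv}}\,\{a\mid\exists\,y,b:\ (a,b)\in\partial^\circ\varphi_r(x,y)\}.\tag{3.3}$$
*In particular, $\Delta_r$ is locally bounded. Moreover, for every $(x,y)\in U\times Y$ there is $(a,b)\in\partial^\circ\varphi_r(x,y)$ with $a\in\Delta_r(x)$.*

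*Proof.* The subdifferentials of $\varphi_r$ do not change when $y$ moves along $\mathbb Re$. We may therefore restrict attention to points with $\varphi_r(x,y)=0$. The equality in (3.3) then follows from Lemma 3.1(iii) and (iv). The inclusion holds because all subgradients of $\Psi_e$ lie in $B$.

For $r=l$, take $b\in\partial_y\varphi_l(x,y)$ and use (2.1) to find $(a,b)\in\partial\varphi_l(x,y)$. The choice $z=y$ in Definition 2.2 shows that $(a,b)\in G_{(x,y)}$. Since $b\in N(y,\mathcal E(x))$, we get $a\in\Delta_l(x)$.

For $r=u$, choose $(a,b)$ in the same way with $-b\in\partial_y(-\varphi_u)(x,y)$ and $-(a,b)\in\partial(-\varphi_u)(x,y)$. Then $b\in H_{(x,y)}$ and $-a\in D^*\mathcal H(x,y)(b)$. Hence $a\in\Delta_u(x)$, and $(a,b)\in\partial^\circ\varphi_u(x,y)$. ∎

Now let Assumption 2 hold. The mapping $\Delta_r$ is definable, since convex hulls have a first-order description by Carathéodory's theorem. By the monotonicity theorem, the limit
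$$p_r(x;d):=f'_{r,x}(x;d)=\lim_{t\downarrow0}\frac{f_{r,x}(x+td)}t$$
exists. It is definable, and it is Lipschitzian in $d$, locally uniformly in $x$. Since $f_{r,x}$ is Lipschitzian near $x$,
$$f_{r,x}(x+d)=p_r(x;d)+o(\|d\|).\tag{3.4}$$

In Lemmas 3.3, 3.4, 4.1 and 4.2 we fix an open set $V\subseteq\mathbb R^j$ and a definable $C^1$ map $\xi:V\to U$. We put
$$\tilde\varphi(s,y):=\varphi_r(\xi(s),y),\qquad P(s,d):=p_r(\xi(s);\nabla\xi(s)d),\qquad Q(s,d):=\sigma_{\Delta_r(\xi(s))}(\nabla\xi(s)d).$$
The aim is to show that $P(s,\cdot)=Q(s,\cdot)$ for almost every $s$.

**Lemma 3.3.** *Under Assumption 2, there is an open definable set $V_0\subseteq V$ of full measure such that $P$ and $Q$ are continuous on $V_0\times\mathbb R^j$ and, for $(s,d)$ in this set:*

*(i) $P(s,d)\le Q(s,d)$;*

*(ii) $\langle\alpha,d\rangle\le P(s,d)$ whenever $y\in Y$ and $(\alpha,b)\in\partial^\circ\tilde\varphi(s,y)$.*

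*Proof.* For each $d\in\mathbb Q^j$, the definable functions $P(\cdot,d)$ and $Q(\cdot,d)$ are continuous almost everywhere. Both $P$ and $Q$ are Lipschitzian in $d$, locally uniformly in $s$. Hence the set of $s$ for which one of them is discontinuous at some $(s,d)$ is null. This set is definable, and we remove its closure to obtain $V_0$.

(i) Fix $y\in Y$. Apply Lemma 2.4 to the curve $\tau\mapsto(\xi(s+\tau d),y)$, using the subgradients provided by Lemma 3.2. This gives
$$\tfrac{d}{d\tau}\tilde\varphi(s+\tau d,y)\le Q(s+\tau d,d)$$
for almost every $\tau$ with $s+\tau d\in V$. Integrate and take the supremum over $y$. By (3.1), for small $t>0$,
$$f_{r,\xi(s)}(\xi(s+td))\le\int_0^tQ(s+\tau d,d)\,d\tau.$$
Divide by $t$ and let $t\downarrow0$.

(ii) If $\tilde\varphi$ is differentiable at $(s',y')$, then (3.1) gives $\langle\nabla_s\tilde\varphi(s',y'),d\rangle\le P(s',d)$. Pass to limits and convex combinations, using the continuity of $P$. ∎

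The next lemma bounds the normal velocity of a moving boundary point. Its proof extends a normal of a single image to a subgradient of the *restricted* function $\tilde\varphi$. Thus the behavior of $F$ away from $\xi(V)$ plays no role.

**Lemma 3.4.** *Under Assumption 2, let $z,b:V\to Y$ be definable maps with $\varphi_r(\xi(s),z(s))=0$ and $b(s)\in\partial^\circ_y\varphi_r(\xi(s),z(s))$ for all $s$. Then, for almost every $s$,*
$$-\langle b(s),\nabla z(s)d\rangle\le P(s,d)\quad\text{for all }d\in\mathbb R^j.$$

*Proof.* We have $b(s)\in\partial_y^\circ\tilde\varphi(s,z(s))$. By the Clarke version of (2.1), there is $\alpha$ with $(\alpha,b(s))\in\partial^\circ\tilde\varphi(s,z(s))$. Since $\tilde\varphi(s,z(s))$ vanishes identically, Lemma 2.4 gives $\alpha+\nabla z(s)^\top b(s)=0$ for almost every $s$. Now apply Lemma 3.3(ii). ∎

## 4 Exactness of the Estimates for Definable Mappings

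Both estimates involve a second point $z$ on a face of the cone attached to $y$. The following observation deals with this point. If $k:V\to K$ is differentiable at $s$, then
$$k^*\in K^*,\quad\langle k^*,k(s)\rangle=0\quad\Longrightarrow\quad\nabla k(s)^\top k^*=0,\tag{4.1}$$
because $s$ minimizes $\langle k^*,k(\cdot)\rangle$.

**Lemma 4.1.** *Let Assumption 2 hold with $r=l$. Then $Q(s,\cdot)\le P(s,\cdot)$ for almost every $s\in V$.*

*Proof.* Suppose not. The inequality then fails on an open ball, which we take as $V$. A set and its closed convex hull have the same support function. Hence there are definable maps $d,y,x^*,y^*$ on $V$ such that, omitting the argument $s$,
$$y\in\operatorname{bd}\mathcal E(\xi),\qquad y^*\in N(y,\mathcal E(\xi)),\qquad(x^*,y^*)\in G_{(\xi,y)},$$
and
$$\langle x^*,\nabla\xi\,d\rangle>P(s,d).\tag{4.2}$$
After shrinking $V$, the map $y$ is $C^1$. We claim that, for almost every $s$,
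$$\nabla\xi^\top a+\nabla y^\top b=0\quad\text{for all }(a,b)\in G_{(\xi,y)}.\tag{4.3}$$

Equation (4.3) defines a linear subspace. If the claim fails, then at each point of some open ball the equation is violated by a pair from the union defining $G_{(\xi,y)}$. Select such a pair $(a,-z^*)$ and its point $z$ definably. Thus
$$z\in\mathcal E(\xi)\cap(y-\operatorname{bd}K),\qquad z^*\in\partial\Psi_e(z-y),\qquad a\in D^*\mathcal E(\xi,z)(z^*).$$
By monotonicity, $0\ge\varphi_l(\xi,z)\ge\varphi_l(\xi,y)=0$. Lemma 3.1(iii) therefore gives $(a,-z^*)\in\partial\varphi_l(\xi,z)$. By Lemma 2.4,
$$\nabla\xi^\top a=\nabla z^\top z^*\quad\text{almost everywhere.}$$
By (2.2) and (4.1), applied to $k=y-z$, we also have $\nabla z^\top z^*=\nabla y^\top z^*$ almost everywhere. So the selected pair satisfies (4.3) almost everywhere. This contradiction proves the claim.

Since $G_{(\xi,y)}\subseteq X\times(-B)$, we have
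$$y^*\in N(y,\mathcal E(\xi))\cap(-B)=\partial_y\varphi_l(\xi,y).$$
Now (4.3) and Lemma 3.4 give, almost everywhere,
$$\langle x^*,\nabla\xi\,d\rangle=-\langle y^*,\nabla y\,d\rangle\le P(s,d).$$
This contradicts (4.2). ∎

**Lemma 4.2.** *Let Assumption 2 hold with $r=u$. Then $Q(s,\cdot)\le P(s,\cdot)$ for almost every $s\in V$.*

*Proof.* Otherwise, on some open ball there are definable maps $d,y,x^*,b$ satisfying (4.2) and
$$y\in\operatorname{bd}\mathcal H(\xi),\qquad b\in H_{(\xi,y)},\qquad-x^*\in D^*\mathcal H(\xi,y)(b).$$
Since $-b\in B$, Lemma 3.1(iv) gives $(x^*,b)\in\partial^\circ\varphi_u(\xi,y)$. By Lemma 2.4, there is a smaller ball on which $y$ is $C^1$ and
$$\langle-b,\nabla y\,d\rangle=\langle x^*,\nabla\xi\,d\rangle>P(s,d).$$
The vector $-b$ lies in the closed convex hull of the union defining $H_{(\xi,y)}$. Some element of that union satisfies the same strict inequality. Hence we can select definably
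$$z\in\mathcal H(\xi)\cap(y+\operatorname{bd}K),\qquad z^*\in\partial\Psi_e(y-z)\cap N(z,\mathcal H(\xi))$$
with $\langle z^*,\nabla y\,d\rangle>P(s,d)$.

By monotonicity, $0\le\varphi_u(\xi,z)\le\varphi_u(\xi,y)=0$. Lemma 3.1(iv) then gives $-z^*\in\partial_y^\circ\varphi_u(\xi,z)$. Apply (2.2) and (4.1) to $k=z-y$, and then Lemma 3.4. Almost everywhere,
$$\langle z^*,\nabla y\,d\rangle=\langle z^*,\nabla z\,d\rangle\le P(s,d),$$
a contradiction. ∎

The two lemmas lead to the main theorem.

**Theorem 4.3.** *Under Assumption 2, $U$ has a finite partition $\mathcal M$ into definable $C^1$ manifolds with the following properties.*

*(i) For $M\in\mathcal M$, $x\in M$ and $d\in T_xM$,*
$$f'_{r,x}(x;d)=\max_{x^*\in\Delta_r(x)}\langle x^*,d\rangle.\tag{4.4}$$

*(ii) If $M\in\mathcal M$ is open and $x\in M$, then*
$$\hat\partial f_{r,x}(x)=\partial f_{r,x}(x)=\partial^\circ f_{r,x}(x)=\Delta_r(x)=\Gamma_r(x).$$

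*The partition can be chosen to refine any given finite definable partition of $U$.*

*Proof.* Both properties pass to refinements by manifolds, which justifies the last assertion.

(i) We show by induction on the dimension that every definable subset of $U$ has a partition satisfying (4.4). It suffices to treat a $C^1$ cell. For a point there is nothing to prove.

Let the cell have dimension $j\ge1$, and let $\xi$ be a definable diffeomorphism from an open set $V\subseteq\mathbb R^j$ onto it. By Lemmas 3.3(i), 4.1 and 4.2, the definable set $\{s\mid P(s,\cdot)\ne Q(s,\cdot)\}$ is null. Its closure $C$ therefore has dimension less than $j$. Formula (4.4) holds on the manifold $\xi(V\setminus C)$, and the induction hypothesis applies to $\xi(V\cap C)$.

(ii) Refine $\mathcal M$ so that its open members lie in the set $V_0$ given by Lemma 3.3 for $\xi=\operatorname{id}_U$. Let $x$ belong to an open member. Equations (3.4) and (4.4) give $\hat\partial f_{r,x}(x)=\Delta_r(x)$. Lemma 3.3(ii), (3.3) and (4.4) give $\Gamma_r(x)=\Delta_r(x)$.

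If $f_{r,x}$ is differentiable at a point $x'$ near $x$, then (3.2) implies
$$\langle\nabla f_{r,x}(x'),d\rangle\le p_r(x';d).$$
The right-hand side tends to $\sigma_{\Delta_r(x)}(d)$ as $x'\to x$. Hence $\partial^\circ f_{r,x}(x)\subseteq\Delta_r(x)$. The inclusions $\hat\partial\subseteq\partial\subseteq\partial^\circ$ complete the proof. ∎

**Remark 4.4.** In [1, Remarks 4.9 and 5.4] it is observed that other representatives of $F$ might give sharper estimates. The support function of any valid upper estimate dominates $p_r(x;\cdot)$. By (4.4), no estimate can therefore improve on $\Delta_r$ in directions tangent to the partition. Statement (ii) shows in addition that, outside a set of lower dimension, the convex hulls cause no loss.

**Remark 4.5.** The restriction to tangent directions is needed. Take $K=\mathbb R^2_+$, $e=(1,1)$ and $F(x)=\{(-|x|,0)\}$. Then $f_{l,0}\equiv0$. However, $\varphi_l(x,y)=-|x|-y_1$ near $(0,(0,1))$, so $[-1,1]\subseteq\Delta_l(0)$.

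The next consequence does not mention the partition, and the curve in it need not be definable.

**Corollary 4.6.** *Let Assumption 2 hold, and let $c:[0,1]\to U$ be absolutely continuous. Then, for almost every $t$,*
$$\lim_{\tau\downarrow0}\frac{f_{r,c(t)}(c(t+\tau))}{\tau}=\max_{x^*\in\Delta_r(c(t))}\langle x^*,\dot c(t)\rangle.\tag{4.5}$$
*If $F$ is compact valued, then $F(c(t_1))\preceq^{(r)}F(c(t_0))$ for all $t_0\le t_1$ if and only if this maximum is nonpositive almost everywhere.*

*Proof.* Each set $c^{-1}(M)$ has at most countably many isolated points. At its other points, $\dot c(t)\in T_{c(t)}M$ whenever the derivative exists. So (3.4) and (4.4) give (4.5).

Necessity in the second assertion follows from (2.3) and (4.5). Conversely, suppose that the maximum is nonpositive almost everywhere. By (3.1) and (4.5), each absolutely continuous function $\varphi_r(c(\cdot),y)$ is nonincreasing. Hence $f_{r,c(t_0)}(c(t_1))\le0$, which is the required relation for compact values. ∎

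## 5 Exactness without Definability

We begin with the convex case of the upper less relation. In Lemma 5.1 and Corollary 5.2, the spaces $X$ and $Y$ may be infinite dimensional. Limiting normals are then weak\* sequential limits of $\varepsilon$-normals, as in [1], and $\mathcal H_F(x):=F(x)-K$.

**Lemma 5.1.** *Let $X,Y$ be Banach spaces. Suppose that $\mathcal H_F$ is locally Lipschitzian at $\bar x$, that $f_{u,\bar x}(\bar x)=0$, and that $f_{u,x}$ is convex for all $x$ near $\bar x$. Then*
$$-D^*\mathcal H_F(\bar x,\bar y)[-B]\subseteq\partial f_{u,\bar x}(\bar x)\quad\text{for all }\bar y\in\mathcal H_F(\bar x).$$

*Proof.* The function $(x,x')\mapsto f_{u,x}(x')$ is Lipschitzian near $(\bar x,\bar x)$. Fix $d\in X$ and $\lambda>f'_{u,\bar x}(\bar x;d)$. Choose a small $t_0>0$ with $f_{u,\bar x}(\bar x+t_0d)<\lambda t_0$. This inequality persists when $\bar x$ is replaced by a nearby $x$. By convexity and $f_{u,x}(x)\le0$,
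$$f_{u,x}(x+td)<\lambda t\qquad(0<t\le t_0).$$
Replacing $x$ by $x-td$, we obtain
$$\mathcal H_F(x)-\lambda te\subseteq\mathcal H_F(x-td)$$
for all $x$ near $\bar x$ and all small $t>0$.

Thus $(-d,-\lambda e)$ is a feasible direction of $\operatorname{gph}\mathcal H_F$ at every point near $(\bar x,\bar y)$. Every $\varepsilon$-normal $(a,b)$ at such a point satisfies
$$-\langle a,d\rangle-\lambda\langle b,e\rangle\le\varepsilon\|(d,\lambda e)\|.$$
In the limit, every $(a,b)\in N((\bar x,\bar y),\operatorname{gph}\mathcal H_F)$ with $b\in B$ satisfies $\langle-a,d\rangle\le\lambda$. Since $d$ and $\lambda$ were arbitrary, $-a\in\partial f_{u,\bar x}(\bar x)$. ∎

Theorem 5.7 of [1] proves the inclusion "$\subseteq$" in (5.1) below under the following hypotheses:

- $X$ and $Y$ are Asplund spaces;
- $F$ is $\preceq^{(u)}$-convex, and its values near $\bar x$ lie in a fixed set $\mu e-K$;
- $\mathcal H_F$ is convex valued near $\bar x$ and closed at $\bar x$;
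- the set $W$ of weakly maximal elements of $\mathcal H_F(\bar x)$ is nonempty, and $\operatorname{gph}\mathcal H_F$ is locally closed around each point of $\{\bar x\}\times W$;
- the mapping that assigns to $x$ the maximizers of $\inf_{z\in F(\bar x)}\Psi_e(\cdot-z)$ over $\mathcal H_F(x)$ is inner semicompact at $\bar x$.

**Corollary 5.2.** *Under these hypotheses,*
$$\partial f_{u,\bar x}(\bar x)=-\overline{\operatorname{conv}}^{\,*}\bigcup_{\bar y\in W}D^*\mathcal H_F(\bar x,\bar y)\big[-\big(B\cap N(\bar y,\mathcal H_F(\bar x))\big)\big].\tag{5.1}$$
*Suppose also that $F$ is compact valued and that $\Omega\subseteq\operatorname{int}\operatorname{dom}F$ is a closed convex set containing $\bar x$. If the sum of $N(\bar x,\Omega)$ and the right-hand side of (5.1) contains $0$, then no $x\in\Omega$ satisfies $F(x)\prec^{(u)}F(\bar x)$.*

*Proof.* The hypotheses of Lemma 5.1 hold by [1, Proposition 3.5(iii), Theorem 3.8(ii) and the proof of Theorem 5.7]. Since $\partial f_{u,\bar x}(\bar x)$ is convex and weak\* closed, the lemma gives "$\supseteq$".

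The Fermat rule now reads $0\in\partial f_{u,\bar x}(\bar x)+N(\bar x,\Omega)$. Hence $f_{u,\bar x}\ge0$ on $\Omega$. The equivalence in (2.3) for compact values finishes the proof. ∎

We return to finite dimensions. Theorem 4.3 fails for general Lipschitzian data, already for $F=\{f\}$ with $f:\mathbb R\to\mathbb R$, $K=\mathbb R_+$ and $e=1$. In this case $\Delta_r=\partial^\circ f$. In a classical example, $f'=\pm1$ almost everywhere, with each sign occurring on a set of positive measure in every interval. Then $\Delta_r\equiv[-1,1]$, although $f$ is differentiable almost everywhere.

Fréchet coderivatives restore exactness. The first half of the next proof adapts the argument for metric differentiability in [11, 12].

**Theorem 5.3.** *Under Assumption 1, for almost every $x\in U$,*
$$f_{r,x}(x+d)=\sigma_{\hat\Gamma_r(x)}(d)+o(\|d\|).$$
*In particular, $\hat\partial f_{r,x}(x)=\hat\Gamma_r(x)$ almost everywhere.*

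*Proof.* By the theorems of Rademacher and Fubini, there is a dense sequence $(y_i)$ in $Y$ such that, for almost every $x$, the function $\varphi_r$ is differentiable at every $(x,y_i)$. Put
$$q(x,d):=\sup_i\langle\nabla_x\varphi_r(x,y_i),d\rangle.$$
The supremum in (3.1) may be restricted to the points $y_i$. Hence $\liminf_{t\downarrow0}f_{r,x}(x+td)/t\ge q(x,d)$.

Fix $d\in\mathbb Q^n\setminus\{0\}$. On almost every line parallel to $d$, integration gives, for small $t>0$,
$$f_{r,x}(x+td)\le\int_0^tq(x+\tau d,d)\,d\tau,\qquad f_{r,x-td}(x)\le\int_{-t}^0q(x+\tau d,d)\,d\tau.$$
By Lebesgue's differentiation theorem, for almost every $x$,
$$\max\{f_{r,x}(x+td),\,f_{r,x-td}(x)\}\le t\,q(x,d)+o(t).\tag{5.2}$$
Outside a single null set this holds for all rational $d$, and by the Lipschitz property for all $d$. Thus $f_{r,x}(x+d)=q(x,d)+o(\|d\|)$.

It remains to identify $q$. By Lemma 3.1, $\hat\Gamma_r(x)$ is the closed convex hull of the vectors $a$ such that, for some $y$ and $b$,
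$$(a,b)\in\hat\partial\varphi_l(x,y)\ \text{ if }r=l,\qquad-(a,b)\in\hat\partial(-\varphi_u)(x,y)\ \text{ if }r=u.$$
These vectors include all $\nabla_x\varphi_r(x,y_i)$, so $q(x,\cdot)\le\sigma_{\hat\Gamma_r(x)}$.

Conversely, let $a$ be any such vector. By (3.1), $t\langle a,d\rangle+o(t)$ is at most $f_{l,x}(x+td)$ if $r=l$, and at most $f_{u,x-td}(x)$ if $r=u$. In both cases (5.2) gives $\langle a,d\rangle\le q(x,d)$. ∎

## 6 The Converse of the Fermat Rule

**Definition 6.1.** Let Assumption 1 hold, and let $\Omega\subseteq U$ be relatively closed. A point $x\in\Omega$ is:

(i) a *local weakly minimal solution* if no $x'\in\Omega\setminus\{x\}$ near $x$ satisfies $F(x')\prec^{(r)}F(x)$;

(ii) a *local strictly minimal solution* if the same holds with $\preceq^{(r)}$;

(iii) *stationary* if $0\in\Delta_r(x)+N(x,\Omega)$.

Item (iii) is [1, Definition 6.7] applied to $\mathcal E$ or $\mathcal H$.

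For $v\in X$, consider the perturbed objective
$$F_v(x):=F(x)-\langle v,x\rangle e.$$
Passing from $F$ to $F_v$ subtracts $\langle v,x\rangle$ from $\varphi_r(x,y)$. By Lemma 3.1, the scalarizing functional becomes
$$f^v_{r,x}(x')=f_{r,x}(x')-\langle v,x'-x\rangle,$$
and the sets $\Delta_r(x)$ and $\hat\Gamma_r(x)$ are translated by $-v$.

**Theorem 6.2.** *Let Assumption 2 hold, and let $\Omega\subseteq U$ be definable and relatively closed. There are a finite partition $\mathcal M$ of $\Omega$ into definable $C^1$ manifolds and a definable set $Z\subseteq X$ with $\dim Z<n$ such that the following statements hold.*

*(i) If $x\in M\in\mathcal M$ is stationary, then $f'_{r,x}(x;d)\ge0$ for all $d\in T_xM$. For open $M$, the converse holds. Along every absolutely continuous curve of stationary points, the limit in (4.5) is nonnegative almost everywhere.*

*(ii) Let $v\notin Z$ and $M\in\mathcal M$. Outside a definable subset of $M$ of smaller dimension, every stationary point $x\in M$ of $F_v$ admits $\kappa>0$ with*
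$$f^v_{r,x}(x')\ge\kappa\|x'-x\|\quad\text{for all }x'\in M\text{ near }x.$$

*(iii) Let $v\notin Z$. The sets of stationary points, of local weakly minimal solutions and of local strictly minimal solutions of $F_v$ differ by sets of dimension less than $n$.*

*Proof.* Apply Theorem 2.3 to the indicator function of $\operatorname{cl}\Omega$, and refine by Theorem 4.3. This gives a partition of $\Omega$ on whose members (4.4) holds and $N(x,\Omega)\perp T_xM$.

(i) If $x$ is stationary, some element of $\Delta_r(x)$ is orthogonal to $T_xM$. The inequality follows from (4.4). For open $M$, the inequality says that $\sigma_{\Delta_r(x)}\ge0$, that is, $0\in\Delta_r(x)$. The assertion about curves follows as in Corollary 4.6.

(ii) We may assume $\dim M\ge1$. For $x\in M$, put
$$\rho(x,v):=\min\{p_r(x;d)-\langle v,d\rangle\mid d\in T_xM,\ \|d\|=1\}.$$
Let $\pi_x$ be the orthogonal projection onto $T_xM$. By (4.4), $\rho(x,v)=0$ exactly when $\pi_xv$ lies on the boundary, in $T_xM$, of the compact convex set $\pi_x\Delta_r(x)$. For fixed $x$, these $v$ form a null set.

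By Fubini's theorem, for almost every $v$ the definable set $\{x\in M\mid\rho(x,v)=0\}$ is null in $M$, and hence has smaller dimension. The remaining $v$ form a definable null set. Let $Z$ be the union of these sets over all $M$.

If $x\in M$ is stationary for $F_v$, the argument of (i) gives $\rho(x,v)\ge0$. Outside the exceptional subset, $\rho(x,v)>0$. For $x'\in M$ we have $x'-x=\pi_x(x'-x)+o(\|x'-x\|)$. Thus (3.4) gives the assertion with $\kappa=\rho(x,v)/2$.

(iii) It suffices to consider the open members of $\mathcal M$. There, by (ii) and (2.3), stationary points outside a set of dimension less than $n$ are local strictly minimal solutions. Such solutions are local weakly minimal. Finally, if $x$ is local weakly minimal, then $f^v_{r,x}\ge0$ near $x$ by (2.3). So (4.4) gives $v\in\Delta_r(x)$, and $x$ is stationary for $F_v$. ∎

**Corollary 6.3.** *Let only Assumption 1 hold, and let $\Omega=U$. For almost every $v\in X$, the following are equivalent at almost every $x\in U$:*

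*(i) $v\in\hat\Gamma_r(x)$;*

*(ii) $x$ is a local weakly minimal solution for $F_v$;*

*(iii) $x$ is a local strictly minimal solution for $F_v$.*

*Proof.* At the points given by Theorem 5.3, (2.3) shows that (ii) implies (i), and that $v\in\operatorname{int}\hat\Gamma_r(x)$ implies (iii). Clearly (iii) implies (ii). The set of pairs $(x,v)$ with $v\in\operatorname{bd}\hat\Gamma_r(x)$ is measurable, because the function $q$ in the proof of Theorem 5.3 is measurable in $x$ and continuous in $d$. It is null by Fubini's theorem. ∎

For finite images and polyhedral cones, no perturbation is required.

**Proposition 6.4.** *In the setting of Theorem 6.2, let $K$ be polyhedral and $F$ finite valued. Then the stationary points that are not local weakly minimal solutions form a set of dimension less than $n$.*

*Proof.* Otherwise this definable set contains an open ball. Shrink the ball so that it lies in an open member of $\mathcal M$, and so that the minimal elements of $F(x)$ (the maximal ones if $r=u$) are given there by definable $C^1$ maps $y_1,\dots,y_N$ with distinct values. These values are pairwise incomparable. Hence, for $x$ in the ball and $x'$ near $x$,
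$$f_{r,x}(x')=\max_i\Psi_e(y_i(x')-y_i(x))=\max_\nu\,[\psi_\nu(x')-\psi_\nu(x)].$$
Here $\psi_\nu$ runs through the finitely many functions $\langle k^*,y_i(\cdot)\rangle$ with $k^*$ a vertex of $B$.

Fix $x$ in the ball. Since $x$ is not local weakly minimal, curve selection gives a definable curve $c$ with $c(0)=x$ and $\psi_\nu(c(t))<\psi_\nu(x)$ for all $\nu$ and small $t>0$. By the monotonicity theorem, every $(\psi_\nu\circ c)'(t)$ is negative for small $t>0$. Thus $p_r(c(t);\dot c(t))<0$ at the stationary point $c(t)$, contrary to Theorem 6.2(i). ∎

Two examples show the limits of these results. In both, $K=\mathbb R^2_+$, $e=(1,1)$ and $\Omega=U$, so that $\Psi_e(y)=\max\{y_1,y_2\}$.

**Example 6.5** (the perturbation is needed). Fix a rational $\beta>1$ and put $\theta(s):=\operatorname{sgn}(s)|s|^\beta/\beta$. On $U=(-\frac12,\frac12)$, define
$$F(x):=\{(s,-s)+\theta(x-s)e\ \mid\ |s|\le\tfrac12\}.$$
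This mapping is semialgebraic, Lipschitzian and compact valued. For $\beta=3$ it is parametrized by a polynomial.

The quantity inside the sup-inf of Definition 2.1 is $|s'-s|+\theta(x'-s')-\theta(x-s)$. Since $\theta$ is $1$-Lipschitzian on $[-1,1]$, the inner infimum is attained at $s'=s$ for both relations. Therefore
$$f_{r,x}(x')=\max_{|s|\le1/2}\int_x^{x'}|\tau-s|^{\beta-1}\,d\tau.$$
This is positive for $x'>x$. For $x'<x$ the maximum is attained at the midpoint, and
$$f_{r,x}(x')=-\frac2\beta\Big(\frac{x-x'}2\Big)^\beta<0.$$

Hence no point is a local weakly minimal solution. Yet $p_r(x;\cdot)\ge0$ everywhere, so all but finitely many points are stationary by Theorem 6.2(i).

Thus $F$ can improve strictly along an interval of stationary points, which is impossible for a definable scalar function [5]. Theorem 6.2(i) excludes improvement at a linear rate, and every rational order $\beta>1$ occurs. The mechanism resembles the nested osculating circles of the Tait–Kneser theorem [16].

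**Example 6.6** (the form of the estimate matters). Let $r=l$, $U=(-\frac12,\frac12)\times\mathbb R$, and $F(x)=\{y_1(x),y_2(x)\}$ with
$$y_1(x):=(x_1,x_1),\qquad y_2(x):=(x_1-x_2^2,\ 1-x_1).$$
On the segment $L:=\{x\in U\mid x_2=0\}$, we have $\mathcal E(x)=x_1e+K$. Hence $f_{l,x}(x')=x_1'-x_1$ for $x,x'\in L$. By Theorem 4.3, $\Delta_l(x)\subseteq\{1\}\times\mathbb R$ at all but finitely many points of $L$. These points are not stationary. Three alternatives to $\Delta_l$ all fail to reject them.

(i) *Any necessary condition that defines a closed subset of $U$.* For $x\notin L$, the two image points are incomparable, and $f_{l,x}(x')\ge|x_1'-x_1|$ near $x$. So every point of the dense set $U\setminus L$ is a local weakly minimal solution. A closed necessary condition must therefore hold on all of $L$, and cannot have the curve property in Theorem 6.2(i).

(ii) *The estimate without its normal cone condition.* Deleting the requirement $y^*\in N(y,\mathcal E(x))$ turns $\Delta_l$ into $\Gamma_l$. For $x\notin L$, the graph of $\mathcal E$ agrees near $(x,y_i(x))$ with that of $y_i(\cdot)+K$. With $z^*=(0,1)$, this gives
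$$(1,0)\in D^*\mathcal E(x,y_1(x))(z^*),\qquad(-1,0)\in D^*\mathcal E(x,y_2(x))(z^*).$$
Passing to the limit, $0\in\Gamma_l(x)$ on $L$.

(iii) *The estimate written for $F$ instead of $\mathcal E$.* On $L$, both points of $F(x)$ are isolated and weakly minimal. With the same $z^*$, that estimate contains $(1,0)$ and $(-1,0)$, and hence $0$.

## 7 Conclusions

For definable Lipschitzian objectives, the estimates of [1], written for $F+K$ and $F-K$, are exact along a finite partition into manifolds. They are therefore exact almost everywhere along every absolutely continuous curve. After a generic linear perturbation, the Fermat rule characterizes local solutions outside a set of lower dimension.

The normal cones to the images enter [1] through the marginal function calculus. Lemma 3.4 and Example 6.6 show that they are what makes the rule exact on the lower-dimensional pieces, and that no rule with a closed stationary set shares this property.

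Apart from Lemma 5.1 and Corollary 5.2, the results are finite dimensional. We do not know a comparable exactness theorem for nonconvex problems in Asplund spaces.

## References

Statement numbers in [1] and [5] refer to the arXiv versions.

[1] G. Bouza, E. Quintana, C. Tammer and V. A. Tuan, *The Fermat rule for set optimization problems with Lipschitzian set-valued mappings*, J. Nonlinear Convex Anal., 21 (2020); arXiv:2107.12084.

[2] G. Bouza, E. Quintana and C. Tammer, *On Clarke's subdifferential of marginal functions*, arXiv:2107.12756.

[3] G. Bouza, E. Quintana and C. Tammer, *A steepest descent method for set optimization problems with set-valued mappings of finite cardinality*, J. Optim. Theory Appl., 190 (2021), pp. 711–743.

[4] M. Durea and E.-A. Florea, *Subdifferential calculus and ideal solutions for set optimization problems*, arXiv:2311.15644.

[5] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572; arXiv:math/0601530.

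[6] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020), pp. 119–154.

[7] J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188 (2021), pp. 19–51.

[8] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[9] A. Daniilidis and C. H. J. Pang, *Continuity of set-valued maps revisited in the light of tame geometry*, arXiv:0905.0373.

[10] E. Pauwels, *Conservative parametric optimality and the ridge method for tame min-max problems*, Set-Valued Var. Anal., 31 (2023).

[11] B. Kirchheim, *Rectifiable metric spaces: local structure and regularity of the Hausdorff measure*, Proc. Amer. Math. Soc., 121 (1994), pp. 113–123.

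[12] L. Ambrosio and B. Kirchheim, *Rectifiable sets in metric and Banach spaces*, Math. Ann., 318 (2000), pp. 527–555.

[13] A. Daniilidis and M. Quincampoix, *Extending Rademacher theorem to set-valued maps*, arXiv:2212.06690.

[14] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[16] É. Ghys, S. Tabachnikov and V. Timorin, *Osculating curves: around the Tait–Kneser theorem*, Math. Intelligencer, 35 (2013), pp. 61–66.
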